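# TIE-BREAKING CAN MAKE MAXIMIN CERTIFICATION DOUBLY EXPONENTIAL IN THE HORIZON, AND ONE UNRECORDED ACTION TRIPLY EXPONENTIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A defender can test policies against an informed opponent and then certify a near-maximin policy. For finite problems and small error probability, this is possible exactly when no conflicting group of models can share a transcript law at every query (Anonymous, 2027). We ask how many episodes it can take. We study one-sided partially observable games with horizon $H$ and unobserved rewards, at fixed confidence. The numbers of models, states, actions and signals, and the denominators of all probabilities and rewards, are bounded by a large enough constant. With deterministic queries and a known pure tie-break, $2^{O(H)}$ episodes suffice for every certifiable library. If the opponent chooses among its best responses, the worst case for deterministic queries and binary signals is $2^{\Theta(2^H)}$. If every policy may be queried and the record may omit the defender's actions, the worst case is $2^{2^{2^{\Theta(H)}}}$. Both lower bounds use two models. The second omits a single binary action, and recording that action makes the cost of the example independent of $H$. Finally, when the games are given by their transition tables, deciding whether one query is informative is EXPTIME-complete.

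## 1 INTRODUCTION

When best responses tie, a diagnostic query produces a set of transcript laws, and the opponent picks one. Anonymous (2027), the source paper below, shows that a law common to conflicting models is the only barrier to certification in finite problems at small error probability. Without that barrier, its frequency test stops by a deadline of order $\varsigma^{-2}$, up to logarithms and the exploration rate, where $\varsigma$ measures the separation of the sets.

That result leaves open how small a positive separation can be. For a game with few states and simple probabilities, one might expect the familiar exponential dependence on the horizon. Indeed, two distinct laws generated by pure strategies differ by at least $2^{-O(H)}$. But two *sets* of laws can be far closer. The opponent can correct a visible discrepancy at one transcript by creating a smaller one at the next, and there are exponentially many transcripts. If the record omits an action of the defender, the opponent can also test polynomial inequalities among her announced probabilities, and hide completely whenever one fails.

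We determine the worst-case effect of both mechanisms, for libraries of bounded size with unobserved rewards.

(i) We construct two games with at most eight states per step and binary signals that every query separates, but that require $2^{2^{H-4}}$ episodes even with a complete record (Theorem 4.2).

(ii) We construct two bounded-size games that are certifiable when all policies may be queried, but require triply exponentially many episodes if one binary action goes unrecorded (Theorem 4.3).

(iii) We prove matching upper bounds. They show that adversarial ties, randomized queries and an incomplete record are all needed for the third exponential (Theorem 4.4).

(iv) We show that deciding whether the source paper's acquisition score is positive is EXPTIME-complete for games given by transition tables (Theorem 5.1). This limits possible answers to its open problem on scalable pricing.

## 2 RELATED WORK

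The protocol, the common-law obstruction and the frequency test are from Anonymous (2027). Its Proposition A.1 shows that discarding an executed action can create an obstruction. Our second example has no obstruction, and measures what discarding costs. The games are one-sided in the sense of Horák et al. (2023). Singly exponential lower bounds in the horizon are standard under partial observability (Krishnamurthy et al., 2016). Tests between convex sets of laws against an adaptive selector have error exponents determined by divergences between the sets (Modak et al., 2025). We bound how close the sets generated by a small game can be.

The closest technical work compares labelled Markov decision processes (MDPs). Fijalkow et al. (2020) prove that it is undecidable whether an MDP can reproduce the trace law of a Markov chain over an unbounded horizon. Kiefer & Tang (2020) prove that matching trace laws with a memoryless strategy is complete for the existential theory of the reals. These results concern exact equality on traces of all lengths. Ours concern a finite horizon, arbitrary strategies, and the size of the remaining discrepancy.

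Several tools are borrowed. Repeated squaring is the standard source of doubly exponentially small numbers (Jeronimo et al., 2013, Example 13), and probabilities that small arise in concurrent games (Hansen et al., 2009). Succinct encodings typically add an exponential (Papadimitriou & Yannakakis, 1986). We use the root bound of Jeronimo et al. (2013) and the hardness of value iteration (Balaji et al., 2019). Our addition is a construction that embeds an exponentially long system of constraints in the hiding problem of a bounded-size game, although the opponent observes the entire past. We know of no earlier doubly or triply exponential lower bound for this certification problem.

## 3 PROBLEM SETTING

**Games.** A model $\theta\in\Theta$ is a zero-sum game with $H$ steps and a fixed initial state. At each step both players act, the defender earns a reward in $[0,1]$, and a kernel draws the next state and a signal from $\mathcal O$, where $|\mathcal O|\ge2$. Kernels, rewards and action sets may depend on the step. The defender's action sets and $\mathcal O$ are common to all models.

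The attacker knows $\theta$ and sees the whole past. The defender sees only her *view* $(a_1,o_1,\dots,a_h,o_h)$ of actions and signals. In particular, she does not see rewards. Let $V$ be the number of such sequences with $1\le h\le H$.

A library has *size $K$* if it has at most $K$ models, at most $K$ states, signals and actions of each player per step, and a common denominator $Q\le K$ for all transition probabilities and rewards. Then $2^H\le V\le 2K^{2H}$. Constants in $O_K(\cdot)$ depend only on $K$.

**Queries and records.** A query announces a behavioral policy $\mu$. The attacker plays any best response, possibly randomized, and the learner receives a *record*, which is a fixed function of the final view. The record is *complete* if it is the view itself. As in the source paper, the learner keeps only its queries and the records.

Let $\mathcal P_\theta(\mu)$ be the polytope of possible record laws. A *selector* chooses a member in each episode and may use the whole history. We consider two kinds of query pool: an arbitrary set of deterministic policies, and the set of all policies. Under a *known tie-break*, the attacker instead plays the first pure best response in a known order, so $\mathcal P_\theta(\mu)$ is a single law.

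**Certification.** Let $\mathrm{Gap}_\theta(\mu)$ be the maximin value of model $\theta$ minus the worst-case payoff of $\mu$. Fix $\varepsilon\ge0$. A nonempty set $\Xi\subseteq\Theta$ is a *conflict* if no policy has gap at most $\varepsilon$ in all its models. A query is *informative* for $\Xi$ if $\bigcap_{\theta\in\Xi}\mathcal P_\theta(\mu)=\varnothing$. The library is *certifiable* if every conflict has an informative query in the pool. By Theorem 4.3 of the source paper, this is necessary for learning with error probability below $1/|\Theta|$.

A learner is *correct* if, under every model and selector, it returns a policy of gap at most $\varepsilon$ with probability at least $1-\delta$. Let $T_\delta$ be the infimum, over correct learners, of the worst-case expected number of episodes. Throughout, $0<\delta\le1/4$.

**Running example: a halving chain.** A record consists of an address in $\{0,\dots,N\}$ and a bit, called the verdict. In model 0 the attacker chooses the address and the verdict is fair. In model 1 the attacker chooses an index $i$. If $i\ge1$, a fair coin selects between address $i-1$ with verdict 0, and address $i$ with a verdict that is 1 with probability $3/4$. If $i=0$, the address is 0 and the verdict is 1 with probability $5/8$.

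To make the verdict fair at every address, the attacker must use each index half as often as the previous one. This fails at address $N$, but only by about $2^{-N}$. The next section implements the example with $N$ exponential in $H$ and eight states.

## 4 THE COST OF CERTIFICATION

Appendix A proves the lower bounds, and Appendix B proves the upper bounds.

### 4.1 CHAIN GAMES

A *chain system* has addresses $0,\dots,N$, a tag set $R$ of size $2^k$, and a finite set $C$ of columns. Each column $c$ has vectors $u_c(a),v_c(a)\in[-1,1]^R$ for $a\in\{0,1\}$, extended affinely to $a\in[0,1]$. A column is of one of three types, which determines its *placements* $(c,i,j)$:

- a *link* column has $(i,j)=(\ell-1,\ell)$ for any $1\le\ell\le N$;
- a *left* column has $(i,j)=(0,0)$ and $v_c=0$;
- a *right* column has $(i,j)=(N,N)$ and $v_c=0$.

For $x\in[0,1]^{N+1}$ and a distribution $y$ on placements, the *residual* at address $\ell$ is

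$$\rho_\ell(x,y)=\sum_{(c,i,j)}y_{cij}\big[\mathbf 1\{i=\ell\}\,u_c(x_i)+\mathbf 1\{j=\ell\}\,v_c(x_j)\big]\in\mathbb R^R. \tag{4.1}$$

Put $n=\lceil\log_2(N+1)\rceil$. The system defines two games with binary signals and horizon $H=n+k+4$. Unspecified signals and rewards are zero, and a player with no specified move has one action. Model 1 runs as follows.

1. *Decision.* The defender chooses $d\in\{0,1\}$ and earns $\mathbf 1\{d=1\}$.
2. *Column.* The attacker chooses $c\in C$.
3. *Address ($n$ steps).* The signals spell an address in binary, most significant digit first. For a link column, the attacker emits digits of its choice until it declares a *split*. A fair coin $\sigma\in\{0,1\}$ is then emitted, and all remaining digits equal $1-\sigma$. The attacker must split by the last digit, and is offered only moves that can be completed with both possible addresses at most $N$. For a left or right column, the address is $0$ or $N$, and $\sigma$ is an unobserved fair coin.
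4. *Probe.* The defender chooses $a\in\{0,1\}$.
5. *Tag ($k$ steps).* Fair signals spell a tag $r\in R$.
6. *Verdict.* The last signal $z$ equals 1 with probability $(1+\xi)/2$, where $\xi=u_c(a)_r$ if $\sigma=0$ and $\xi=v_c(a)_r$ if $\sigma=1$.

In model 0 the defender earns $\mathbf 1\{d=0\}$ and has the same moves. The attacker chooses the address digits freely, and the tag and verdict are fair. This model needs one state per step.

The record contains everything in the view except $a$. If no vector depends on $a$, we give the probe step a single action, so the record is complete.

A policy consists of a law $\mu(d)$ and the probabilities $x^d_\ell$ of playing $a=1$ after decision $d$ and address $\ell$.

**Lemma 4.1 (Separation equals residual).** *The chain games have at most $8|C||R|$ states per step, or $4|C||R|$ with a single probe action. Every attacker strategy is a best response, and $\mathrm{Gap}_\theta(\mu)=\mu(d\ne\theta)$. In model 1 the attacker's strategies correspond to pairs $(y^0,y^1)$ of distributions on placements, and the resulting record law $P$ satisfies*

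$$\mathrm{dist}_{\rm TV}\big(P,\mathcal P_0(\mu)\big)=\frac1{4|R|}\sum_d\mu(d)\,\|\rho(x^d,y^d)\|_1. \tag{4.2}$$

A split selects between two consecutive addresses without storing either. The coin is tossed after the attacker's last choice, so seeing the state does not help the attacker.

### 4.2 THE COST OF TIES

**Theorem 4.2 (A second exponential).** *For every $H\ge5$ there is a library of two games, of size 8, with binary signals and $V\le2^{H+2}$, such that the following hold for the complete record and every $\varepsilon<1/2$.*

1. *Every query is informative.*
2. *For every pool, including the pool of all policies, $T_\delta\ge2^{2^{H-4}}$.*
3. *Under a known tie-break, $O(\log(1/\delta))$ episodes of any query suffice.*
4. *If each nonzero transition probability is changed by at most $1/100$, with zeros preserved, then every query remains informative and $T_\delta\ge(8/5)^{2^{H-4}-1}$.*

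This is the running example. With a single query it satisfies all hypotheses of the source paper's Theorem 4.4 on models, queries and transcripts. Part 4 shows that the cost does not rest on a coincidence among the nonzero probabilities.

### 4.3 THE COST OF AN UNRECORDED ACTION

**Theorem 4.3 (A third exponential).** *Let $H\ge7$ and $N=2^{H-6}-1$. There is a library of two games, of size 288, with binary signals and $V\le2^{H+3}$, and a record that omits one binary action of the defender, such that the following hold for the pool of all policies and every $\varepsilon<1/2$.*

1. *The library is certifiable, but $T_\delta\ge2^{2^N}$.*
2. *Every informative policy plays some action with a positive probability below $2^{-2^N}$.*
3. *If the omitted action is recorded, or if the tie-break is known, then $O(\log(1/\delta))$ episodes suffice, independently of $H$.*

In this example the attacker can imitate model 0 exactly unless the announced probe probabilities satisfy

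$$x_0<\tfrac12,\qquad x_\ell<x_{\ell-1}^2\quad(1\le\ell\le N),\qquad x_N>0. \tag{4.3}$$

When they do, it can imitate model 0 to within $x_N$. Already at $H=10$, an informative policy needs a positive probability below $2^{-32768}$. Every pool of policies whose action probabilities are stored in double precision is therefore obstructed, although the library is certifiable.

### 4.4 MATCHING UPPER BOUNDS

**Theorem 4.4 (Worst-case cost).** *For every $\varepsilon\ge0$, a certifiable library of size $K$ has $T_\delta\le B\log(1/\delta)$, where $B$ obeys the following bounds.*

| | Ties | Pool | Record | Bound |
|---|---|---|---|---|
| (a) | known | deterministic | any | $\log B=O_K(H)$ |
| (b) | known | all policies | any | $\log B=O_K(VH)$ |
| (c) | adversarial | deterministic | any | $\log B=O_K(\lvert\mathcal O\rvert^H)$ |
| (d) | adversarial | all policies | complete | $\log B=O_K(VH)$ |
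| (e) | adversarial | all policies | any | $\log\log B=O_K(V)$ |

Fix $K\ge288$, $\varepsilon<1/2$ and $\delta$. Theorem 4.2 matches (c) for binary signals, so the worst case there is $2^{\Theta(2^H)}$. It also shows that the worst case in (d) is $2^{2^{\Theta(H)}}$. Theorem 4.3 matches (e): its example has $\log\log T_\delta=\Theta(V)$, and the worst case is $2^{2^{2^{\Theta(H)}}}$.

Rows (b), (c) and (d) each remove one ingredient of Theorem 4.3, and each is at most doubly exponential. The distinction between (d) and (e) is algebraic. With a complete record, the probability of a view can be absorbed into the test function, which makes the search for a query and a test linear. Without it, that search is bilinear.

## 5 ACQUISITION AND PRICING

The source paper scores a query by RDI, the decrease in least-favorable deployment loss under the worst selector. *Pricing* is the search for a query of high score. In a pair of chain games the least-favorable prior is uniform and the prior loss is $1/2$. By the minimax theorem, the loss after one query is $(1-\mathrm{dist}_{\rm TV}(\mathcal P_0,\mathcal P_1))/2$. Hence

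$$\mathrm{RDI}_\mu=\tfrac12\,\mathrm{dist}_{\rm TV}\big(\mathcal P_0(\mu),\mathcal P_1(\mu)\big). \tag{5.1}$$

**Theorem 5.1 (Recognizing an informative query).** *Given two games by explicit rational tables for each step, with the complete record, it is EXPTIME-complete to decide whether the policy that always plays its first action is informative. Hardness holds for chain games in which all queries have the same RDI score.*

The proof is in Appendix C. Since $\mathrm P\ne\mathrm{EXPTIME}$, no algorithm polynomial in these tables decides certifiability, or approximates the best RDI score within any multiplicative factor.

**Scope and limitations.** The lower bounds are worst-case constructions, and their ties come from attacker actions that do not affect the payoff. They use stationary selectors only. They also need the reward of the decision step to be unobserved; alternatively, that step can be moved to a separate deployment reset, leaving all diagnostic rewards zero. Stability under perturbation is proved for Theorem 4.2 only. Theorem 5.1 does not exclude pricing within an additive tolerance, or in time polynomial in the expanded game tree. We claim no matching lower bounds for rows (a) and (b).

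## 6 CONCLUSION

The absence of a common transcript law guarantees certification, but the guarantee can be doubly exponential in the horizon of a bounded-size game. It can be triply exponential when arbitrary policies are queried and an executed action is discarded. These growth rates are attained and cannot be exceeded, so a better general deadline needs further assumptions on the game or its record. Two questions remain: whether observability conditions on the signals remove the second exponential, and how hard pricing is at a fixed additive tolerance.

## REFERENCES

Anonymous. Maximin-sufficient learning under strategic feedback in zero-sum games with an informed opponent. Submission to ICLR, 2027.

N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019. arXiv:1807.04920.

N. Fijalkow, S. Kiefer, and M. Shirmohammadi. Trace refinement in labelled Markov decision processes. *Logical Methods in Computer Science*, 2020. arXiv:1510.09102.

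K. A. Hansen, M. Koucký, and P. B. Miltersen. Winning concurrent reachability games requires doubly-exponential patience. *LICS*, 2009.

K. Horák, B. Bošanský, V. Kovařík, and C. Kiekintveld. Solving zero-sum one-sided partially observable stochastic games. *Artificial Intelligence*, 316:103838, 2023.

G. Jeronimo, D. Perrucci, and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization*, 2013. arXiv:1112.0544.

S. Kiefer and Q. Tang. Comparing labelled Markov decision processes. *FSTTCS*, 2020. arXiv:2009.11643.

D. Koller, N. Megiddo, and B. von Stengel. Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior*, 1996.

A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

E. Modak, M. Bakshi, B. K. Dey, and V. M. Prabhakaran. Sequential adversarial hypothesis testing. arXiv:2511.10181, 2025.

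C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control*, 1986.

## A PROOFS OF THE LOWER BOUNDS

### A.1 CHAIN GAMES AND THE TWO-MODEL BOUND

*Proof of Lemma 4.1.* Only the decision earns a reward. This gives the claims about gaps and best responses.

A split after the prefix $w$ produces the address $w01\cdots1$ if $\sigma=0$ and $w10\cdots0$ if $\sigma=1$. These are consecutive integers $\ell-1,\ell$. Every $\ell\in\{1,\dots,N\}$ arises from exactly one prefix, namely its digits before the last 1.

Before the split, the available moves depend only on the step and on whether the digits so far agree with those of $N$. After the split, only $\sigma$ matters. Four address statuses therefore suffice. The state also stores the column, the probe and the tag so far, which gives the state count.

No chance move or defender choice occurs between step 2 and the split, and the attacker has no choices afterwards. Thus, given $d$, its strategy amounts to a distribution $y^d$ on placements, and every distribution is available. The coin is fair, the tag is uniform, and the probe is chosen before the tag is shown. Therefore

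$$P(d,\ell,r,1)-P(d,\ell,r,0)=\frac{\mu(d)}{2|R|}\,\rho_\ell(x^d,y^d)_r. \tag{A.1}$$

Every law in $\mathcal P_0(\mu)$ gives equal mass to the two verdicts at each $(d,\ell,r)$. By the triangle inequality, its $\ell_1$ distance from $P$ is at least the sum of the absolute values of (A.1). Equality holds when the attacker in model 0 copies the address law of $P$ given $d$. Halving gives (4.2). ∎

**Lemma A.1.** *Suppose no policy has gap at most $\varepsilon$ in both of two models. Suppose also that stationary selectors in the two models give record laws within total variation $\eta$ at every query. Then $T_\delta\ge(1-2\delta)/\eta\ge1/(2\eta)$.*

*Proof.* Run a correct learner in both models with the same internal randomness. While the histories agree, couple the next records maximally. Let $\tau$ be the number of episodes in model 0. The runs diverge with probability at most $\sum_{t\ge1}\eta\,\mathbb P_0(\tau\ge t)=\eta\,\mathbb E_0\tau$.

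An output that is correct for model 0 has probability at least $1-\delta$ in model 0 and at most $\delta$ in model 1. So the runs diverge with probability at least $1-2\delta$. ∎

For chain games the first hypothesis holds whenever $\varepsilon<1/2$.

### A.2 PROOF OF THEOREM 4.2

Take $n=H-4$, $N=2^n-1$ and a single tag. Use one left column with $u=1/2$, and one link column with $u=-1$ and $v=1/2$. Nothing depends on the probe, so the record is complete. There are at most eight states per step and three attacker actions, and all probabilities are multiples of $1/4$.

Let $y_0$ be the mass of the left column, let $y_\ell$ be the mass of the link at $(\ell-1,\ell)$, and put $y_{N+1}=0$. Then

$$\rho_\ell=\tfrac12y_\ell-y_{\ell+1}\qquad(0\le\ell\le N).$$

*Part 1.* At the largest $\ell$ with $y_\ell>0$ we have $\rho_\ell>0$. By (4.2), no law of model 1 lies in $\mathcal P_0(\mu)$.

*Part 2.* Take $y_\ell$ proportional to $2^{-\ell}$. Only $\rho_N$ is nonzero, and $\rho_N=y_N/2\le2^{-N-1}=2^{-2^n}$. By (4.2), Lemma A.1 applies with $\eta=2^{-2^n}/4$.

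*Part 3.* A pure strategy uses one placement for each $d$, so $\|\rho\|_1\ge1/2$. The two known laws are then at total variation at least $1/8$. Counting visits to an event that attains this distance identifies the model in $O(\log(1/\delta))$ episodes, by Hoeffding's inequality.

*Part 4.* Deterministic transitions are unchanged. Let $\pi_0\in[.49,.51]$ be the new probability of verdict 1 in model 0. In model 1, given $d$, put $e_\ell=P(\ell,z=1)-\pi_0P(\ell)$. Then

$$e_\ell=A_\ell y_\ell-B_{\ell+1}y_{\ell+1},\qquad A_\ell\in[.10,.15],\quad B_{\ell+1}\ge.24.$$

To check these ranges, note that each side of a coin has probability in $[.49,.51]$. A verdict probability that was $3/4$ now exceeds $\pi_0$ by an amount in $[.23,.27]$. One that was $1/2$ differs from $\pi_0$ by at most $.02$, and one that was zero is still zero.

A common law requires every $e_\ell$ to vanish, which fails at the largest index of positive mass. On the other hand, take $y_{\ell+1}=(A_\ell/B_{\ell+1})y_\ell$ for $\ell<N$. Copying the address law in model 0 then gives total variation $\sum_\ell|e_\ell|=A_Ny_N\le.15\,(5/8)^N$. Apply Lemma A.1. ∎

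### A.3 PROOF OF THEOREM 4.3

Take $n=H-6$, $N=2^n-1$ and four tags. Use nine columns.

- Six link columns are indexed by $(\alpha,\beta,\gamma)\in\{0,1\}^3$ with $\beta\le\gamma$, and have
$$u(a)=(\alpha-a,\ \beta-\alpha a,\ 0,\ 0),\qquad v(a)=(0,\ 0,\ \gamma-a,\ 0).$$
- Two left columns are indexed by $\gamma\in\{1/2,1\}$, and have $u(a)=(0,0,\gamma-a,0)$.
- One right column has $u(a)=(-a,0,0,0)$.

There are at most $8\cdot9\cdot4=288$ states per step, and all probabilities are multiples of $1/4$.

*When the residual can vanish.* Call a pair $(i,j)$ of a placement an *edge*. Distinct edges affect disjoint coordinates of $\rho$. Indeed, tags 1 and 2 at address $\ell$ are affected only by the link $(\ell,\ell+1)$, or by the right column if $\ell=N$. Tag 3 at address $\ell$ is affected only by the link $(\ell-1,\ell)$, or by the left columns if $\ell=0$. Hence some $y$ has zero residual if and only if some $y$ supported on one edge does.

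On the link $(\ell-1,\ell)$, the mean of $(\alpha,\beta,\gamma)$ can be any point of $[0,1]^3$ with $\beta\le\gamma$. In terms of this mean, the three residual coordinates are

$$\alpha-x_{\ell-1},\qquad\beta-\alpha x_{\ell-1},\qquad\gamma-x_\ell.$$

They can vanish together exactly when $x_{\ell-1}^2\le x_\ell$. The left edge can have zero residual exactly when $x_0\ge1/2$. The right edge has residual norm $x_N$. Thus $\min_y\|\rho(x,y)\|_1>0$ if and only if (4.3) holds.

*Parts 1 and 2.* The vector $x_\ell=2^{-3^{\ell+1}}$ satisfies (4.3), so the library is certifiable. Conversely, (4.3) implies $x_\ell<2^{-2^\ell}$ by induction. An informative policy satisfies (4.3) for some $d$ with $\mu(d)>0$, which proves part 2.

For the lower bound, consider any query and either value of $d$. If (4.3) fails, the attacker uses the first edge that permits zero residual. Otherwise it uses the right column, with residual norm below $2^{-2^N}$. The required mixtures are explicit Borel functions of the query. By (4.2), Lemma A.1 applies with $\eta=2^{-2^N}/16$.

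*Part 3.* Suppose $a$ is recorded. Announce $x_\ell=1/2$ at every address, and let $f=(2z-1)(1-2a)$. In model 0 the mean of $f$ is zero. In model 1, given a placement with column $c$, its mean is

$$\frac1{16}\sum_r\big[u_c(0)-u_c(1)+v_c(0)-v_c(1)\big]_r.$$

The sum equals $2+\alpha$ for a link column and 1 for the other columns. So the conditional mean of $f$ is at least $1/16$ in every episode, under every selector. By the Azuma–Hoeffding inequality, comparing the average of $f$ with $1/32$ identifies the model in $O(\log(1/\delta))$ episodes.

Under a known tie-break, announce $x_\ell=1/4$ at every address. Every single placement then has residual norm at least $1/4$. The two known laws are at total variation at least $1/64$, and we conclude as in Theorem 4.2(3). ∎

## B PROOF OF THE UPPER BOUNDS

### B.1 FROM SEPARATION TO EPISODES

Define

$$\varsigma(\Xi,\mu)=\min_P\max_{\theta\in\Xi}\mathrm{dist}_1\big(P,\mathcal P_\theta(\mu)\big),$$

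where $P$ ranges over all record laws. The following is a fixed-sample version of the source paper's frequency test.

**Lemma B.1.** *If every conflict $\Xi$ has a query $\mu_\Xi$ in the pool with $\varsigma(\Xi,\mu_\Xi)\ge\varsigma>0$, then $T_\delta\le2^Km$, where $m=\lceil V^2\varsigma^{-2}\ln(2^{K+1}V/\delta)\rceil$.*

*Proof.* For each conflict, run $\mu_\Xi$ for $m$ episodes. Keep the models whose polytopes are at $\ell_1$ distance less than $\varsigma$ from the empirical law of every block.

In each block, the average of the conditional record laws lies in the true polytope, by convexity. There are at most $2^K$ blocks and $V$ records. By Azuma–Hoeffding, with probability at least $1-\delta$, every empirical frequency differs from its average conditional probability by less than $\varsigma/V$. On this event the true model is kept.

The kept set is not a conflict, because the block of each conflict removes one of its members. Return a policy with gap at most $\varepsilon$ throughout the kept set. ∎

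Since $V=2^{O_K(H)}$, it remains to bound $\varsigma$ from below in each row. Fix a conflict $\Xi$ and an informative query $\mu^\circ$ in the pool.

### B.2 DETERMINISTIC QUERIES

*Row (a).* Both players use pure strategies, so all record probabilities are multiples of $Q^{-H}$. Two members of $\Xi$ have different laws. Hence $\varsigma(\Xi,\mu^\circ)\ge Q^{-H}/2$.

*Row (c).* Against $\mu^\circ$, the attacker faces a finite-horizon MDP on pairs $(w,s)$, where $w$ is the signal string so far and $s$ is the state. Backward induction gives the optimal actions at each pair. A strategy is a best response exactly when it uses only optimal actions almost surely.

The occupation measures $y_\theta(w,s,b)$ of best responses are therefore exactly the nonnegative solutions, supported on optimal actions, of the flow equations

$$\sum_by_\theta(wo,s',b)=\sum_{s,b}y_\theta(w,s,b)\,p_\theta(s',o\mid s,\mu^\circ(w),b),$$

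together with unit mass at the initial pair. Here $p_\theta$ is the kernel of the current step. The record law $P(y_\theta)$ is linear in the last layer of $y_\theta$.

Fix $\theta_0\in\Xi$, and minimize $\sum_{\theta\ne\theta_0}\|P(y_\theta)-P(y_{\theta_0})\|_1$ over these flows. The minimum is positive. Introduce the positive and negative parts of each difference as variables. The result is a linear program in standard form with $m\le K(K+1)|\mathcal O|^H$ equations.

After multiplying the equations by $Q$, all data are integers and each column has $\ell_1$ norm at most $QK$. By Hadamard's inequality, every basis determinant has absolute value at most $(QK)^m$. By Cramer's rule, the positive minimum is at least $(QK)^{-m}$. The triangle inequality then gives $\varsigma(\Xi,\mu^\circ)\ge(QK)^{-m}/(2K)$, which proves row (c).

### B.3 THE POOL OF ALL POLICIES

Represent policies by realization plans $x\in X$ (Koller et al., 1996). The polytope $X$ has $O(V)$ coordinates in $[0,1]$, and its equations have coefficients $0,\pm1$. For a final view $w$, let $x(w)$ be the product of the defender's action probabilities along $w$; this is a coordinate of $x$.

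Under a pure attacker strategy $\nu$, the view $w$ has probability $x(w)L^\nu_\theta(w)$. The payoff is a linear function $g^\nu_\theta(x)$. The numbers $L^\nu_\theta(w)$ and the coefficients of $g^\nu_\theta$ are multiples of $Q^{-H}$ in $[0,1]$.

Let $P^{x,\nu}_\theta$ be the record law. Since the attacker has perfect recall, $\mathcal P_\theta(x)$ is the convex hull of these laws over pure best responses. There are at most $2^{2^{O_K(H)}}$ pure strategies.

We use two bounds on small optimal values. Consider a compact set in $\mathbb R^D$, $D\ge2$, defined by $m$ equations and weak inequalities with integer coefficients of absolute value at most $\Lambda$. Suppose the maximum $t^\star$ of one coordinate is positive.

**(L)** If the constraints are linear, then $t^\star\ge(D\Lambda)^{-D}$. This is Cramer's rule at an optimal vertex.

**(Q)** If the constraints have degree at most two, then

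$$t^\star\ge\big(2^{4+D/2}\max\{\Lambda,2D+2m\}\big)^{-D4^D}.$$

This is Theorem 1 of Jeronimo et al. (2013), applied to $-t$ on a connected component containing a maximizer.

Let $x^\circ$ be the realization plan of $\mu^\circ$.

*Row (b).* At $x^\circ$, two members $\theta,\theta'$ of $\Xi$ select pure strategies $\nu,\nu'$ with $P^{x^\circ,\nu}_\theta(z)>P^{x^\circ,\nu'}_{\theta'}(z)$ for some record $z$. Maximize $t\in[0,1]$ over $x\in X$, subject to

$$P^{x,\nu}_\theta(z)-P^{x,\nu'}_{\theta'}(z)\ge t$$

and the following condition in both models: strategies before the selected one in the known order give the defender at least $t$ more than it does, and later strategies give her at least as much.

The plan $x^\circ$ is feasible with some $t>0$. The program is linear, with $D=O(V)$ and $\Lambda=2^{O_K(H)}$, so (L) gives $\log(1/t^\star)=O_K(VH)$. At an optimizer the same strategies are selected, and $\varsigma(\Xi,x)\ge t^\star/2$.

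*A certificate for rows (d) and (e).* Let $F_\theta$ be the set of pure best responses at $x^\circ$, and fix $\nu_\theta\in F_\theta$. Consider variables $x\in X$, $t\in[0,1]$, $c_\theta\in[-1,1]$, and functions $f_\theta$ from records to $[-1,1]$, for $\theta\in\Xi$. Impose

$$\begin{aligned}
g^\nu_\theta(x)&\ge g^{\nu_\theta}_\theta(x)+t&&(\nu\notin F_\theta),\\
\langle f_\theta,P^{x,\nu}_\theta\rangle&\ge c_\theta&&(\nu\in F_\theta),\\
\textstyle\sum_\theta f_\theta=0,\qquad\sum_\theta c_\theta&\ge t.
\end{aligned} \tag{B.1}$$

This system has a solution with $t>0$. Indeed, the compact convex set $\prod_{\theta\in\Xi}\mathcal P_\theta(x^\circ)$ misses the diagonal subspace. Strict separation gives a functional $(f_\theta)$ that vanishes on the diagonal and is positive on the product. Scale it into $[-1,1]$, let $c_\theta$ be the minimum of $f_\theta$ on $\mathcal P_\theta(x^\circ)$, and take $t$ small.

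Conversely, take any solution with $t>0$. The first line forces all pure best responses at $x$ to lie in $F_\theta$. So for any $P_\theta\in\mathcal P_\theta(x)$ and any law $P$,

$$t\le\sum_\theta\langle f_\theta,P_\theta\rangle=\sum_\theta\langle f_\theta,P_\theta-P\rangle\le K\max_\theta\|P_\theta-P\|_1.$$

Thus $\varsigma(\Xi,x)\ge t/K$.

*Row (e).* System (B.1) is compact and quadratic. It has $D=O_K(V)$, $\Lambda=2^{O_K(H)}$ and $\log m=2^{O_K(H)}$. Since $V\ge2^H$, bound (Q) gives $t^\star\ge2^{-2^{O_K(V)}}$.

*Row (d).* With the complete record, substitute $\tilde f_\theta(w)=x(w)f_\theta(w)$. The constraints involving $f$ become

$$|\tilde f_\theta(w)|\le x(w),\qquad\sum_\theta\tilde f_\theta=0,\qquad\sum_w\tilde f_\theta(w)L^\nu_\theta(w)\ge c_\theta.$$

The substitution is reversible: divide by $x(w)$ where it is positive, and set $f_\theta(w)=0$ elsewhere. The system is now linear, so (L) gives $\log(1/t^\star)=O_K(VH)$.

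Lemma B.1 now proves all rows of Theorem 4.4. ∎

## C PROOF OF THEOREM 5.1

*Membership.* The backward induction and the linear program in Appendix B.2 have exponential size and can be solved in exponential time. The query is informative exactly when the optimum is positive.

*The hard problem.* Take an MDP with state set $S$, rational kernel $p$, and a target state $s_\dagger$. Define

$$\psi_0=\mathbf 1_{\{s_\dagger\}},\qquad\psi_{i+1}(s)=\max_b\langle p(\cdot\mid s,b),\psi_i\rangle.$$

Given a state $s_0$, an action $b^\star$ and an integer $N\ge1$ in binary, it is EXPTIME-hard to decide whether $b^\star$ attains the maximum defining $\psi_{N+1}(s_0)$. This is the finite-horizon synchronized-reachability problem of Balaji et al. (2019); hardness follows from their Proposition 6 and Theorems 4, 5 and 7.

*A chain of linear constraints.* Consider vectors $\omega_i=(\pi_i,U_i,\lambda_i)\in\Delta(S)\times[0,1]^S\times[0,1]$, for $0\le i\le N$, subject to three kinds of constraint.

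- *Left:* $U_0(s_\dagger)=1$ and $\lambda_0=\pi_0(s_\dagger)$.
- *Link $i$:* $\lambda_i=\lambda_{i-1}$; $U_i(s)\ge\langle p(\cdot\mid s,b),U_{i-1}\rangle$ for all $s,b$; and some $m_i(s,b)\ge0$ satisfies
$$\pi_i(s)=\sum_bm_i(s,b),\qquad\pi_{i-1}=\sum_{s,b}m_i(s,b)\,p(\cdot\mid s,b).$$
- *Right:* $\pi_N=p(\cdot\mid s_0,b^\star)$, and $\lambda_N\ge\langle p(\cdot\mid s_0,b),U_N\rangle$ for all $b$.

These constraints are feasible exactly when $b^\star$ is optimal. If it is, take $U_i=\psi_i$, let $\pi_i$ be the state law with $i$ steps remaining under $b^\star$ followed by an optimal policy, and put $\lambda_i=\psi_{N+1}(s_0)$.

Conversely, in any solution, induction gives $U_i\ge\psi_i$ and $\langle\pi_{i-1},\psi_{i-1}\rangle\le\langle\pi_i,\psi_i\rangle$. Hence, for every $b$,

$$\langle p(\cdot\mid s_0,b),\psi_N\rangle\le\lambda_N=\pi_0(s_\dagger)\le\langle p(\cdot\mid s_0,b^\star),\psi_N\rangle.$$

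*Conversion to a chain system.* With slack variables, each of the three kinds of constraint describes a nonempty bounded polytope $\{\zeta\ge0:A\zeta=e\}$ of polynomial description size. The description is the same for all links. Homogenize it to

$$\{(\zeta,\tau)\ge0:A\zeta=\tau e\}.$$

By boundedness, $\tau=0$ forces $\zeta=0$.

Create one column of the corresponding type for each coordinate of $(\zeta,\tau)$. Use a separate group of tags for each of the three systems $A\zeta-\tau e=0$, and put their coefficients in $u$. Use one further group of tags for the coordinates of $(\omega,\tau)$. On these shared tags:

- the left columns contribute $+(\omega_0,\tau)$ at address 0;
- link $i$ contributes $-(\omega_{i-1},\tau)$ at address $i-1$ and $+(\omega_i,\tau)$ at address $i$;
- the right columns contribute $-(\omega_N,\tau)$ at address $N$.

Pad the tags to a power of two, and scale all coefficients by a common factor into $[-1,1]$.

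Suppose a distribution $y$ has zero residual. Then each edge satisfies its homogeneous system, and neighboring edges agree on $(\omega,\tau)$. In particular, $\tau$ is the same on all edges. It is positive because $y\ne0$, and dividing by it gives a solution of the constraints above. Conversely, a solution gives such a $y$ by setting $\tau=1$ and normalizing.

The resulting chain games have polynomially many states and polynomial horizon, and their tables can be written in polynomial time. No coefficient depends on the probe, so the record is complete. By (4.2) and (5.1), all queries have the same RDI score, and it is positive exactly when $b^\star$ is not optimal. EXPTIME is closed under complement, which completes the proof. ∎
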